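\documentclass[12pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\V}{\mathcal{V}}

\title{Characterization of the Buchholz rankings of incomplete pairwise comparison matrices by group consensus and replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask what information a ranking method can use if it has to preserve group consensus and some pairwise comparisons are missing. The domain consists of all reciprocal matrices with a connected comparison graph, and the members of a group compare the same pairs. Anonymity is strengthened to replication invariance: copies of the alternatives that meet copies of the original opponents in equal proportions are ranked as the originals.

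A method is proved to be replication invariant and aggregation invariant if and only if it compares the Buchholz sequences of the alternatives by one fixed translation invariant weak order. This sequence lists the logarithm of the row geometric mean, its average over the opponents, its average over the opponents' opponents, and so on. Neither continuity, nor monotonicity, nor the existence of weights is assumed. The continuous members of the family are the spectral filters of the random walk on the comparison graph. The members that ignore distant comparisons are those that truncate the sequence.

\medskip
\noindent \textbf{\emph{JEL} classification number}: C44, D71

\noindent \textbf{\emph{MSC} class}: 90B50, 91B14, 05C50
\end{abstract}

\section{Introduction} \label{Sec1}

Decision makers who judge many alternatives are seldom asked about every pair. Their answers form an incomplete pairwise comparison matrix \citep{BFR2010, CB2026}, from which a ranking has to be extracted. If several people fill in the same questionnaire, their judgements are usually combined by the geometric mean \citep{AS1983}. It is then reasonable to expect that the group ranks one alternative above another whenever all its members do so.

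For complete matrices, this requirement of \emph{aggregation invariance} is decisive. \citet{Csato2018} proved that, together with anonymity and responsiveness, it singles out the row geometric mean ranking. His proof aggregates relabelled versions of a matrix until the result is symmetric enough to force a tie. It also shows that anonymity and aggregation invariance make the relative ranking of two alternatives independent of all comparisons in which they do not take part. The incomplete case is mentioned there as a topic for further research.

Two things change when comparisons are missing. First, a typical comparison graph has no symmetry, and on such a graph anonymity says nothing. Second, independence of remote comparisons is no longer attractive, because the alternatives have met opponents of different strength. Chess tournaments account for this by the \emph{Buchholz score}, the total score of a player's opponents. Hence we do not look for axioms that lead to a method chosen in advance. We ask instead: \emph{what information about an alternative can a method use if it treats indistinguishable alternatives equally and preserves group consensus?}

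Earlier work on incomplete comparisons has mostly taken other directions. \citet{Cheb1994} derived the generalized row sum from conditions on the form of numerical scores. \citet{CS1998} survey the characterizations of scoring methods. \citet{GHL2014} test several methods, including least squares and recursive Buchholz, against a list of axioms. \citet{Csato2015} expands the least squares rating into a series of scores of more and more distant opponents. \citet{Csato2019} obtains impossibility results when tournaments with different schedules are added up, which is one reason to aggregate only matrices with the same missing entries. In these works, the scores of the opponents belong to the definition or the interpretation of particular methods. We know of no result that derives them from symmetry and consensus.

Our symmetry axiom, \emph{replication invariance}, allows the alternatives to be copied as well as relabelled. Between complete matrices it is just anonymity. It is related in spirit to the invariance to splitting of journals of \citet{PV2004}. The main result describes all methods, defined on all connected matrices, that satisfy replication invariance and aggregation invariance. Each of them ranks the alternatives by their row geometric mean and their iterated (averaged) Buchholz scores. It compares these sequences by one additive order, which is the same for every comparison graph and every number of alternatives. Conversely, every additive order gives such a method.

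The closest analogue is the theorem of \citet{Smith1973} and \citet{Young1975} that symmetric and consistent voting rules are composite scoring rules. Here the distance from an alternative takes over the role of the position on a ballot. The classification also explains why uniqueness holds for complete matrices: the random walk on a complete graph has only one nontrivial eigenvalue. On every other connected graph, two responsive methods of the family disagree.

Section~\ref{Sec2} defines the Buchholz methods, and Section~\ref{Sec3} states the axioms. Section~\ref{Sec4} derives three consequences of replication and aggregation invariance. Section~\ref{Sec5} examines the Buchholz methods. Section~\ref{Sec6} contains the characterization, and Section~\ref{Sec7} discusses its scope.

\section{Preliminaries} \label{Sec2}

\begin{definition}
\emph{Design}: A \emph{design} is a finite connected simple graph $G$ with at least two vertices. The vertices are the \emph{alternatives}, and the $d_i$ neighbours of $i$ are its \emph{opponents}. An \emph{arc} is an ordered pair $(i,j)$ of adjacent vertices, with \emph{tail} $i$ and \emph{head} $j$.
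\end{definition}

\begin{definition}
\emph{Pairwise comparison matrix}: A \emph{pairwise comparison matrix} on $G$ assigns a number $a_{ij}>0$ to every arc such that $a_{ji}=1/a_{ij}$.
\end{definition}

We work with the logarithms $x_{ij}=\log a_{ij}=-x_{ji}$ and call $x$ itself a \emph{matrix}. The matrices on $G$ form a real vector space. The \emph{consistent} ones are the matrices $\nabla f$ with $(\nabla f)_{ij}=f(i)-f(j)$, where $f$ is a real function on the alternatives.

\begin{definition}
\emph{Ranking method}: A \emph{ranking method} assigns to every matrix $x$ on every design a weak order $\succeq_x$ of the alternatives, with strict part $\succ_x$ and indifference $\sim_x$.
\end{definition}

Put
\[
m^x(i)=\frac{1}{d_i}\sum_{j}x_{ij}
\qquad\text{and}\qquad
(Pf)(i)=\frac{1}{d_i}\sum_{j}f(j),
\]
where $j$ runs over the opponents of $i$. Thus $m^x(i)$ is the logarithm of the geometric mean of the known off-diagonal entries in row $i$, and $P$ is the transition operator of the random walk on $G$. Note that $m^{\nabla f}=(I-P)f$.

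\begin{definition}
\emph{Buchholz sequence}: The \emph{Buchholz sequence} of alternative $i$ is
\[
\beta^x(i)=\big(\beta^x_0(i),\beta^x_1(i),\dots\big),\qquad \beta^x_k(i)=(P^km^x)(i).
\]
\end{definition}

The operator $P$ is self-adjoint for $\langle f,f'\rangle=\sum_i d_if(i)f'(i)$. Its eigenvalues lie in $[-1,1]$, the eigenvectors for $1$ are the constants, and $m^x$ is orthogonal to the constants. We write $\delta_i$ for the indicator function of $i$.

Let $\Lambda$ be the set of algebraic numbers that lie in $[-1,1)$ together with all their conjugates. For $\lambda\in\Lambda$, let $\gamma_\lambda=(1,\lambda,\lambda^2,\dots)$. These sequences are linearly independent. Their real linear span is denoted by $\V$. Since $P$ is rational, its eigenvalues other than $1$ belong to $\Lambda$. Expanding $m^x$ in eigenvectors shows that $\beta^x(i)\in\V$.

\begin{definition}
\emph{Buchholz method}: A weak order $\trianglerighteq$ on $\V$ is \emph{additive} if $b\trianglerighteq b'\iff b+c\trianglerighteq b'+c$ for all $b,b',c\in\V$. The \emph{Buchholz method} of an additive weak order is given by
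\[
i\succeq_x j\iff \beta^x(i)\trianglerighteq\beta^x(j).
\]
\end{definition}

We write $\triangleright$ and $\approx$ for the strict and the indifference part of $\trianglerighteq$. The lexicographic order is one example. It ranks by the row geometric mean, breaks ties by the strength of the opponents, and continues in this way. Linear functionals give further examples.

\begin{definition}
\emph{Filter method}: For any function $\varphi:\Lambda\to\mathbb{R}$, let $\Theta_\varphi$ be the linear functional on $\V$ with $\Theta_\varphi(\gamma_\lambda)=\varphi(\lambda)$. The \emph{filter method} of $\varphi$ is the Buchholz method of the order represented by $\Theta_\varphi$. Equivalently, it ranks by the vector $\varphi(P)m^x$.
\end{definition}

Several known methods are of this form:
\begin{itemize}
\item $\varphi=1$ gives the \emph{row geometric mean ranking} of the known entries;
\item $\varphi(\lambda)=1/(1-\lambda)$ gives the \emph{logarithmic least squares ranking} \citep{BFR2010}, whose normal equations are $(I-P)w=m^x$;
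\item $\varphi(\lambda)=1/(1-q\lambda)$ with $0<q<1$ gives, on designs where all degrees equal $d$, the generalized row sum ranking with parameter $q/((1-q)d)$.
\end{itemize}

\section{Axioms} \label{Sec3}

\begin{definition}
\emph{Replica}: A map $\pi$ from the alternatives of a design $G'$ to those of a design $G$ is a \emph{replica map} if it takes arcs to arcs and, for every $u$, the image of a uniformly random arc leaving $u$ is a uniformly random arc leaving $\pi(u)$. The \emph{replica} of a matrix $x$ on $G$ is the matrix $\pi^*x$ on $G'$ with $(\pi^*x)_{uv}=x_{\pi(u)\pi(v)}$.
\end{definition}

In words, every copy of $i$ meets equally many copies of each opponent of $i$, with the original results. These maps are known as (nondegenerate) harmonic morphisms of graphs \citep{Ura2000, BN2009}, and they are lumpings of the random walk \citep{KS1960}. They are onto because $G$ is connected, and they are closed under composition. The definition gives $P(f\circ\pi)=(Pf)\circ\pi$ and $m^{\pi^*x}=m^x\circ\pi$, hence
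\begin{equation} \label{Eq1}
\beta^{\pi^*x}(u)=\beta^x(\pi(u)).
\end{equation}

\begin{axiom}
\emph{Replication invariance} ($REP$): For every replica map $\pi$ and every matrix $x$, we have $u\succeq_{\pi^*x}v\iff\pi(u)\succeq_x\pi(v)$.
\end{axiom}

For bijective $\pi$, this is anonymity. A replica map from a complete design is always bijective, since adjacent alternatives have different images. The axiom does not favour the geometric mean. It is also met if one ranks by the arithmetic mean, the median or the minimum of the known off-diagonal entries of a row, or by the Perron vector of the matrix that has $a_{ij}/d_i$ on the arcs and zeros elsewhere.

The next two axioms are those of \citet{Csato2018}, written in logarithms.

\begin{axiom}
\emph{Aggregation invariance} ($AI$): Let $x^1,\dots,x^k$ be matrices on the same design and $x=(x^1+\dots+x^k)/k$. If $i\succeq_{x^t}j$ for all $t$, then $i\succeq_x j$. If, in addition, $i\succ_{x^t}j$ for some $t$, then $i\succ_x j$.
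\end{axiom}

\begin{axiom}
\emph{Responsiveness} ($RES$): If $(i,j)$ is an arc, $i\succeq_x j$, and $y$ is obtained from $x$ by increasing $x_{ij}$ (and decreasing $x_{ji}$), then $i\succ_y j$.
\end{axiom}

Three further properties will only be used to select subfamilies.

\begin{axiom}
\emph{Continuity} ($CON$): For every design and all $i,j$, the set $\{x: i\succeq_x j\}$ is closed.
\end{axiom}

\begin{axiom}
\emph{Independence of comparisons beyond distance $r$} ($IIC_r$), where $r\geq 0$ is an integer: The relative ranking of $i$ and $j$ is unaffected by changing a comparison between two alternatives that are both at distance more than $r$ from $\{i,j\}$.
\end{axiom}

$IIC_0$ is the independence of irrelevant comparisons of \citet{Csato2018}.

\begin{axiom}
\emph{Correctness} ($COR$): For every consistent matrix, $i\succeq_{\nabla f}j\iff f(i)\geq f(j)$.
\end{axiom}

\section{Implications of the axioms} \label{Sec4}

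Three constructions of replicas will be used.

\begin{itemize}
\item \emph{Double cover.} If $G$ is not bipartite, join $(i,0)$ to $(j,1)$ for every arc $(i,j)$. This gives a bipartite design, and the projection to $G$ is a replica map.

\item \emph{Product.} Let $G$ and $G'$ be bipartite designs with sides $S,T$ and $S',T'$. Their product, in which $S$ is paired with $S'$, has vertex set $(S\times S')\cup(T\times T')$. Two vertices are adjacent if they are adjacent in both coordinates. The product is connected, because two walks whose lengths have the same parity can be made equally long by stepping back and forth. Both projections are replica maps, and so is the product of two replica maps that respect the paired sides.

\item \emph{Removal of weights.} Let $W$ be a connected bipartite graph with positive rational edge weights. Define $P$, $m^x$, $\beta^x$ and replica maps for such graphs by choosing random arcs in proportion to their weights; then \eqref{Eq1} remains valid. Scale the weights to integers $c_{uv}$, and take an integer $p\geq\max c_{uv}$. For each edge $\{u,v\}$ with $u$ on the first side, join $(u,a)$ to $(v,a+t)$ for all $a\in\mathbb{Z}/p\mathbb{Z}$ and $0\leq t<c_{uv}$. Every copy of $u$ meets $c_{uv}$ copies of $v$, and conversely. Hence any connected component is a bipartite design with a replica map onto $W$.
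\end{itemize}

For the rest of this section, fix a ranking method that satisfies $REP$ and $AI$. Only groups of two decision makers are needed. Let $s(x;i,j)$ be $1$, $0$ or $-1$ according to whether $i\succ_x j$, $i\sim_x j$ or $j\succ_x i$.

\begin{lemma} \label{Lemma41}
Fix a design $G$ and alternatives $i,j$, and write $s(x)=s(x;i,j)$.
\begin{enumerate}[label=(\alph*)]
\item If an automorphism $\sigma$ of $G$ satisfies $\sigma^*x=x$ and $\sigma(i)=j$, then $s(x)=0$.
\item We have $s(-x)=-s(x)$. If $s(x),s(y)\geq0$, then $s(x+y)=\max\{s(x),s(y)\}$. In particular, $s(y)=0$ implies $s(x+y)=s(x)$ for every $x$.
\item If an automorphism $\sigma$ of $G$ fixes $i$ and $j$ and satisfies $\sigma^*x=-x$, then $s(x)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By $REP$, a strict preference between $i$ and $\sigma(i)$ would be repeated along the finite orbit of $i$. This contradicts transitivity.

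(b) First we show $s(0)=0$. Passing to the double cover, we may assume that $G$ is bipartite. Collapsing each side to a point is a replica map onto a single edge, and there the zero matrix gives a tie by (a).

Aggregating $x$ with $0$ now gives $s(x/2)=s(x)$. Therefore $s(x+y)=s((x+y)/2)$. By $AI$, this equals $\max\{s(x),s(y)\}$ if both signs are nonnegative, and $\min\{s(x),s(y)\}$ if both are nonpositive. For $y=-x$, it follows that $s(x)$ and $s(-x)$ are either both zero or strictly opposite.

(c) $REP$ gives $s(-x)=s(x)$, and (b) applies.
\end{proof}

The next lemma turns the ranking into additive scores, which need not be real numbers. Building an ordered group from a concatenation operation is a standard idea of measurement theory \citep{KLST1971}. Here the operation is the product of designs.

\begin{lemma} \label{Lemma42}
There is a totally ordered vector space $U$ over $\mathbb{Q}$ and, for every matrix $x$ on every bipartite design, a $U$-valued function $w^x$ on the alternatives such that
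\begin{enumerate}[label=(\alph*)]
\item $w^{x+y}=w^x+w^y$;
\item $w^{\pi^*x}=w^x\circ\pi$ for every replica map $\pi$ between bipartite designs;
\item $i\succeq_x j\iff w^x(i)\geq w^x(j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{I. The ordered group.}
A \emph{marked matrix} is a quadruple $A=(G,x,i,j)$, taken up to isomorphism, where $G$ is bipartite and $i,j$ lie on opposite sides. Put $s(A)=s(x;i,j)$ and $-A=(G,-x,i,j)$.

For $A'=(G',x',i',j')$, define $A+A'$ on the product in which the side of $i$ is paired with the side of $i'$. Its matrix is $\pi_1^*x+\pi_2^*x'$, where $\pi_1,\pi_2$ are the projections, and its marks are $(i,i')$ and $(j,j')$. This addition is commutative and associative, and negation distributes over it.

By $REP$ and Lemma~\ref{Lemma41}(b), we have $s(-A)=-s(A)$, and $s(A+B)=\max\{s(A),s(B)\}$ if both signs are nonnegative. In particular, adding a marked matrix of sign zero does not change a sign. Moreover, $s(A-A)=0$ by Lemma~\ref{Lemma41}(c), applied to the exchange of the two coordinates.

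Write $A\equiv B$ if $s(A-B)=0$. This relation is reflexive and symmetric. Adding $B-B$ or $C-C$ gives
\begin{gather*}
s(A-C)=s\big((A-B)+(B-C)\big),\qquad s(A)=s\big(B+(A-B)\big),\\
s(A-B)=s\big((A+C)-(B+C)\big).
\end{gather*}
Hence $\equiv$ is transitive, preserves $s$, and is compatible with addition. The classes $[A]$ form an abelian group $U$, whose zero consists of the marked matrices of sign zero. Declaring the classes of sign $1$ positive makes $U$ totally ordered.

\emph{II. Three relations.}
For a replica map $\pi:G'\to G$,
\begin{equation} \label{Eq2}
[G',\pi^*x,u,v]=[G,x,\pi(u),\pi(v)].
\end{equation}
Indeed, call these marked matrices $A'$ and $A$. The map $\mathrm{id}\times\pi$ exhibits $A'-A'$ as a replica of $A'-A$, so $s(A'-A)=0$. Next,
\begin{equation} \label{Eq3}
[G,x+y,i,j]=[G,x,i,j]+[G,y,i,j].
\end{equation}
The difference of the two sides is represented on the product of three copies of $G$, with marks $(i,i,i)$ and $(j,j,j)$, by the matrix $(\pi_1^*x-\pi_2^*x)+(\pi_1^*y-\pi_3^*y)$. Both brackets have sign zero by Lemma~\ref{Lemma41}(c), which proves \eqref{Eq3}. It follows that $U$ is divisible. Being ordered, it has no torsion, so it is a vector space over $\mathbb{Q}$.

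Finally, let $v_1,\dots,v_{2h}$ lie alternately on the two sides of $G$, and let $v_{2h+1}=v_1$. Then
\begin{equation} \label{Eq4}
\sum_{t=1}^{2h}[G,x,v_t,v_{t+1}]=0.
\end{equation}
The sum is represented on the design of all alternating $2h$-tuples by the matrix $\sum_t\pi_t^*x$. The cyclic shift of coordinates preserves this matrix and takes the first mark to the second, so Lemma~\ref{Lemma41}(a) applies.

\emph{III. The scores.}
By \eqref{Eq4}, there is a function $w^x$, unique up to an additive constant, such that $[G,x,i,j]=w^x(i)-w^x(j)$ for all $i,j$ on opposite sides. Normalize it by $\sum_id_iw^x(i)=0$. Then (a) follows from \eqref{Eq3}. The unique stationary distribution of the random walk is proportional to the degrees, and a replica map takes it to a stationary distribution. So $w^x\circ\pi$ is normalized, and (b) follows from \eqref{Eq2}.

Statement (c) holds by construction for alternatives on opposite sides. Let $i,k$ be on the same side, and take $j$ on the other side. On the product of $G$ with itself, with equal sides paired, consider $z=\pi_1^*x-\pi_2^*x$. By (a) and (b), $w^z(u,v)=w^x(u)-w^x(v)$. The case already proved shows that $(i,i)\sim_z(j,j)$, and that $s(z;(j,j),(k,i))$ is the sign of $w^x(i)-w^x(k)$. By transitivity, so is $s(z;(i,i),(k,i))$.

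The matrix $\pi_2^*x$ ties $(i,i)$ and $(k,i)$ by $REP$. Therefore
\[
s(z;(i,i),(k,i))=s(\pi_1^*x;(i,i),(k,i))=s(x;i,k),
\]
which completes the proof.
\end{proof}

The last lemma replaces the averaging over permutations that is available for complete matrices. It shows that certain linear operators can be used as if they were symmetries of the design. The idea is inspired by common coverings \citep{Lei1982} and fractional isomorphisms \citep{RSU1994} of graphs.

Consider functions on the set of arcs of $G$. Let $R$ reverse the arcs, and let $Q$ average over the arcs with the same tail. This pair of operators is familiar from quantum walks \citep{Sze2004}. Both are given by symmetric, rational, stochastic matrices. The pairwise comparison matrices are the real solutions of $Rx=-x$. For a function $f$ on the alternatives, let $\widetilde f(i,j)=f(i)$.

\begin{lemma} \label{Lemma43}
Let $G$ be a bipartite design, and let $K$ be a rational operator on the functions on its arcs that commutes with $R$ and $Q$ and annihilates the constants. Then $\widetilde{w^{Kx}}=K\widetilde{w^x}$ for every matrix $x$ on $G$.
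\end{lemma}

\begin{proof}
Let $J$ be the operator that averages over all arcs. For a small rational $\eta>0$, both $J$ and $J+\eta K$ are stochastic and commute with $R$ and $Q$. The claimed identity is $\mathbb{Q}$-linear in $K$. So it suffices to prove it for a rational \emph{stochastic} $K$ that commutes with $R$ and $Q$.

Let $e$ be an arc with tail $u$. Since $K$ preserves the range of $Q$, the number
\[
M(u,v)=\sum_{f:\ \mathrm{tail}(f)=v}K(e,f)
\]
depends only on $u$ and $v$. Comparing the entries of $QK$ and $KQ$ gives
\begin{equation} \label{Eq5}
\frac{1}{d_u}\sum_{e:\ \mathrm{tail}(e)=u}K(e,f)=\frac{M(u,v)}{d_v}\qquad\text{whenever }\mathrm{tail}(f)=v.
\end{equation}

\emph{I. A weighted graph.}
Choose a positive integer $\ell$ such that $\ell K$ is integral. The vertices of the graph $W$ are the sequences $(u_0,u_1,\dots,u_\ell)$ in which every alternative $v$ occurs exactly $\ell M(u_0,v)$ times among $u_1,\dots,u_\ell$. Its arcs are the sequences $(e_0,e_1,\dots,e_\ell)$ of arcs of $G$ in which every arc $f$ occurs exactly $\ell K(e_0,f)$ times among $e_1,\dots,e_\ell$.

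The tails of such a sequence form a vertex of $W$. Because $KR=RK$, reversing all its arcs gives another such sequence, so the heads form a vertex as well. Thus $W$ is a simple graph, and it is bipartite according to the side of $u_0$. Give each arc the weight $1/N(e_0)$, where $N(e_0)>0$ is the number of arcs of $W$ that begin with $e_0$. The weights are invariant under reversal.

\emph{II. All coordinates are replica maps.}
Fix a vertex $(u_0,\dots,u_\ell)$, and choose an arc $(e_0,\dots,e_\ell)$ leaving it in proportion to the weights. The permutations of the positions $1,\dots,\ell$ preserve $W$ and act transitively on the vertices that begin with $u_0$. For each arc $e$ with tail $u_0$, the arcs of $W$ that begin with $e$ have total weight $1$, and this weight is shared equally by those vertices. Hence $e_0$ is uniform among the arcs leaving $u_0$.

Now let $t\geq1$ and $v=u_t$, and let $f$ be an arc with tail $v$. Given $e_0$, the $\ell M(u_0,v)$ positions among $1,\dots,\ell$ that hold $v$ are exchangeable, and exactly $\ell K(e_0,f)$ of them receive $f$. Thus $e_t=f$ with conditional probability $K(e_0,f)/M(u_0,v)$. By \eqref{Eq5}, the unconditional probability is $1/d_v$, as required.

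\emph{III. Conclusion.}
Take a connected component of $W$ and remove the weights. We obtain a bipartite design with replica maps $\pi_0,\dots,\pi_\ell$ onto $G$. By the definition of the arcs of $W$,
\[
\pi_1^*x+\dots+\pi_\ell^*x=\ell\,\pi_0^*(Kx).
\]
Lemma~\ref{Lemma42}(a) and (b) give $\sum_{t=1}^\ell w^x\circ\pi_t=\ell\,w^{Kx}\circ\pi_0$. Evaluating at a vertex that $\pi_0$ maps to $u$ yields $\sum_vM(u,v)w^x(v)=w^{Kx}(u)$. This is the claim.
\end{proof}

\section{Analysis of the Buchholz methods} \label{Sec5}

\begin{proposition} \label{Prop51}
Every Buchholz method satisfies $REP$ and $AI$. The filter method of every positive function $\varphi$ also satisfies $RES$.
\end{proposition}

\begin{proof}
$REP$ follows from \eqref{Eq1}. In an additive order, a sum of elements $b\trianglerighteq0$ is again $\trianglerighteq0$, strictly so if one term is strict. In particular, $b/k$ compares with $0$ as $b$ does. Since $\beta^x(i)-\beta^x(j)$ is linear in $x$, this gives $AI$.

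Let $\xi=\delta_i/d_i-\delta_j/d_j$. This nonzero vector is orthogonal to the constants, and $\langle f,\xi\rangle=f(i)-f(j)$ for all $f$. Increasing $x_{ij}$ by $t>0$ adds $t\xi$ to $m^x$. Hence the difference between the scores of $i$ and $j$ grows by $t\langle\varphi(P)\xi,\xi\rangle>0$.
\end{proof}

Next we show that all of $\V$ is needed. The proof uses the classical correspondence between orthogonal polynomials and random walks on a path \citep{KM1959}.

\begin{lemma} \label{Lemma51}
For every finite set $F\subseteq\Lambda\setminus\{-1\}$, there is a path with positive rational weights on which every $\lambda\in F$ is an eigenvalue of $P$, with an eigenvector equal to $1$ at the first vertex and to $-1$ at the last.
\end{lemma}

\begin{proof}
Enlarge $F$ within $(-1,1)$ so that it is nonempty and closed under conjugation and negation. Let $h=|F|$. The uniform measure on $F$ is symmetric and has rational moments. Let $p_0,\dots,p_{h-1}$ be its monic orthogonal polynomials, and put $p_h(t)=\prod_{\lambda\in F}(t-\lambda)$. Then $p_1(t)=t$, and
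\[
tp_k(t)=p_{k+1}(t)+\kappa_kp_{k-1}(t)\qquad(1\leq k<h)
\]
with rational $\kappa_k>0$.

All zeros of these polynomials lie in the convex hull of $F$, so $p_k(1)>0$. The polynomials $f_k=p_k/p_k(1)$ satisfy $tf_0=f_1$ and
\[
tf_k=\alpha_kf_{k+1}+(1-\alpha_k)f_{k-1}\qquad(1\leq k<h),
\]
where $\alpha_k=p_{k+1}(1)/p_k(1)$ is rational and $0<\alpha_k<1$.

Give the path $0,1,\dots,2h$ rational weights that are symmetric about $h$ and satisfy $c_{k,k+1}/c_{k-1,k}=\alpha_k/(1-\alpha_k)$ for $1\leq k<h$. For $\lambda\in F$, the function $k\mapsto f_k(\lambda)$ equals $1$ at $0$ and vanishes at $h$. Its odd extension about $h$ is the required eigenvector.
\end{proof}

\begin{lemma} \label{Lemma52}
For every finite-dimensional subspace $\V_0$ of $\V$, there are a bipartite design, alternatives $i,j$, and a linear map $b\mapsto x$ from $\V_0$ to its matrices such that $\beta^x(i)-\beta^x(j)=b$. The same statement holds with $\beta^x(i)=b$ instead.
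\end{lemma}

\begin{proof}
Every $\lambda\in\Lambda$ is an eigenvalue of a bipartite design. For $\lambda=-1$, take a single edge. Otherwise, use Lemma~\ref{Lemma51} and remove the weights. An eigenvector $f$ is not constant, so $f(i)\neq f(j)$ for some arc $(i,j)$. Since $\beta^{\nabla f}(u)=(1-\lambda)f(u)\gamma_\lambda$, a multiple $x^\lambda$ of $\nabla f$ satisfies $\beta^{x^\lambda}(i)-\beta^{x^\lambda}(j)=\gamma_\lambda$.

Finitely many $\gamma_\lambda$ span a space containing $\V_0$. Take the product of their designs, pairing the sides of the chosen tails, and assign the matrix $\sum c_\lambda\pi_\lambda^*x^\lambda$ to $b=\sum c_\lambda\gamma_\lambda$. By \eqref{Eq1}, the tuple of tails and the tuple of heads have the required property. For the second statement, start from an alternative $i$ with $f(i)\neq0$.
\end{proof}

In particular, a Buchholz method determines its additive order uniquely.

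\begin{proposition} \label{Prop52}
A Buchholz method satisfies $CON$ if and only if it is a filter method. The function $\varphi$ is unique up to a positive factor.
\end{proposition}

\begin{proof}
Filter methods have linear scores, so they are continuous. Conversely, $CON$ and Lemma~\ref{Lemma52} show that $C=\{b:b\trianglerighteq0\}$ meets every finite-dimensional subspace in a closed set. As $C$ is closed under sums and positive rational multiples, it is a convex cone. Hence $C_0=C\cap(-C)$ is a real subspace. If $C_0=\V$, take $\varphi=0$.

Otherwise, fix $b\triangleright0$ and let $c\in\V$. The sets $\{t:c-tb\in C\}$ and $\{t:tb-c\in C\}$ are closed and cover $\mathbb{R}$. Both are nonempty, since $b\pm c/t\triangleright0$ for large $t$. So they intersect, and $c\in tb+C_0$ for some $t$. This $t$ is unique and linear in $c$, and $c\in C$ if and only if $t\geq0$. Thus a linear functional represents the order. Such a functional is determined by the order up to a positive factor.
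\end{proof}

\begin{proposition} \label{Prop53}
A Buchholz method satisfies $IIC_r$ if and only if its order depends only on the terms $b_0,\dots,b_r$, that is, if and only if $b_0=\dots=b_r=0$ implies $b\approx0$.
\end{proposition}

\begin{proof}
The term $\beta^x_k(i)$ involves only arcs whose tails are within distance $k$ of $i$. Hence the condition is sufficient.

Assume $IIC_r$. If $x$ vanishes on all edges with an endpoint within distance $r$ of $\{i,j\}$, then the other entries can be changed to zero one by one. Therefore $i\sim_x j$, and $\beta^x(i)-\beta^x(j)\approx0$.

Apply this first to the two ends of the unweighted path on $2r+4$ vertices, with $x$ nonzero only on the middle edge. The resulting sequence is indifferent to $0$ and begins with $r+1$ zeros. Its coefficient of $\gamma_{-1}$ is a nonzero multiple of the middle entry. Indeed, the eigenvector $k\mapsto(-1)^k$ has opposite values at the endpoints of the middle edge, and also at the ends of the path. After subtracting such a sequence, it remains to treat sequences $b=\sum_{\lambda\in F}c_\lambda\gamma_\lambda$ with $-1\notin F$ and $b_0=\dots=b_r=0$.

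Take the path $0,\dots,2h$ and the eigenvectors $f^\lambda$ of Lemma~\ref{Lemma51}, and put
\[
x=\sum_{\lambda\in F}\frac{c_\lambda}{2(1-\lambda)}\nabla f^\lambda .
\]
Then $\beta^x(0)=b/2$ and $\beta^x(2h)=-b/2$. For $k<2h$, the term $\beta^x_k(0)$ is a positive multiple of $x_{k,k+1}$ plus a combination of the entries on earlier edges. By induction, $x$ vanishes on every edge with an endpoint within distance $r$ of $0$. The same holds at the other end.

Remove the weights, and choose $i$ and $j$ above the two ends. A replica map does not increase distances, so the replica of $x$ vanishes on all edges with an endpoint within distance $r$ of $\{i,j\}$. Hence $b\approx0$.
\end{proof}

\section{A characterization of the Buchholz methods} \label{Sec6}

We can now prove that the first statement of Proposition~\ref{Prop51} has a converse.

\begin{theorem} \label{Theo61}
A ranking method, defined on all matrices on all designs, satisfies replication invariance and aggregation invariance if and only if it is a Buchholz method. The additive order on $\V$ is uniquely determined by the method.
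\end{theorem}

\begin{proof}
Proposition~\ref{Prop51} gives one direction, and Lemma~\ref{Lemma52} gives uniqueness. Take a method that satisfies $REP$ and $AI$, with the scores $w^x$ of Lemma~\ref{Lemma42}. We first show that a zero Buchholz sequence forces a zero score. Then we compare different designs, and finally we drop bipartiteness.

\begin{enumerate}[label=\emph{\Roman*}.]
\item
Let $G$ be bipartite and suppose that $\beta^x(i)=0$. In the space of real functions on the arcs, with the standard dot product, let $Z$ be spanned by the constants and by the vectors
\[
z_k=\widetilde{P^k\delta_i}\quad\text{and}\quad Rz_k\qquad(k\geq0).
\]
We have $Qz_k=z_k$ and $QRz_k=z_{k+1}$. Thus $Z$ is invariant under the symmetric operators $Q$ and $R$, and it is spanned by rational vectors. Consequently, the orthogonal projection $K$ onto $Z^\perp$ is rational, commutes with $Q$ and $R$, and annihilates the constants.

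Furthermore,
\[
x\cdot z_k=\langle m^x,P^k\delta_i\rangle=\langle P^km^x,\delta_i\rangle=d_i\beta^x_k(i)=0.
\]
Since $Rx=-x$, the matrix $x$ is also orthogonal to every $Rz_k$ and to the constants. Hence $Kx=x$, and Lemma~\ref{Lemma43} gives $\widetilde{w^x}=K\widetilde{w^x}$. The rational vector $z_0$ can be paired with $U$-valued functions, and $Kz_0=0$. Therefore
\[
d_iw^x(i)=z_0\cdot\widetilde{w^x}=z_0\cdot K\widetilde{w^x}=(Kz_0)\cdot\widetilde{w^x}=0.
\]

\item
Let $x$ and $x'$ be matrices on two bipartite designs, containing alternatives $i$ and $i'$, respectively. Form the product that contains $(i,i')$. For the matrix $\pi_1^*x\pm\pi_2^*x'$, this vertex has Buchholz sequence $\beta^x(i)\pm\beta^{x'}(i')$ and score $w^x(i)\pm w^{x'}(i')$.

With the minus sign, step I shows that equal Buchholz sequences give equal scores. So $\Theta(\beta^x(i))=w^x(i)$ defines a map into $U$, and its domain is all of $\V$ by Lemma~\ref{Lemma52}. With the plus sign, we see that $\Theta$ is additive.

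\item
Define $b\trianglerighteq b'$ by $\Theta(b)\geq\Theta(b')$. This is an additive weak order. By Lemma~\ref{Lemma42}(c), its Buchholz method agrees with the given method on all bipartite designs. Both methods satisfy $REP$, and every other design has a bipartite double cover. Hence they agree everywhere. \qedhere
\end{enumerate}
\end{proof}

Thus, on a given design, the ranking depends on the entries only through the row geometric means. In particular, multiplying the entries along a cycle by a constant has no effect. This property, which is an axiom in \citet{Bou1992}, is here a consequence. By contrast, $IIC_0$ no longer follows, as it does for complete matrices. It becomes the first level of a hierarchy.

\begin{corollary} \label{Cor61}
Among the ranking methods that satisfy $REP$ and $AI$:
\begin{enumerate}[label=(\alph*)]
\item those satisfying $CON$ are exactly the filter methods;
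\item those satisfying $CON$ and $IIC_r$ are exactly the methods that rank by
\[
c_0\beta^x_0(i)+c_1\beta^x_1(i)+\dots+c_r\beta^x_r(i),
\]
with real constants $c_k$ that do not depend on the design;
\item the row geometric mean ranking is the only one satisfying $IIC_0$ and $RES$;
\item the logarithmic least squares ranking is the only one satisfying $COR$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{Theo61} and Propositions~\ref{Prop52} and \ref{Prop53}. The two named rankings have the stated properties, so only their uniqueness has to be shown.

In (c), the order depends only on $b_0$. Applying $RES$ to the zero matrix on a single edge shows that $b_0>0$ implies $b\triangleright0$.

In (d), let $(I-P)w=m^x$. The matrices $x$ and $\nabla w$ have the same Buchholz sequences. Hence they have the same ranking, which by $COR$ is the ranking by $w$.
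\end{proof}

The theorem also shows how much of the characterization by \citet{Csato2018} survives.

\begin{corollary} \label{Cor62}
Let $G$ be a design with $n$ alternatives, and consider all ranking methods that satisfy $REP$, $AI$ and $RES$.
\begin{enumerate}[label=(\alph*)]
\item All of them tie $i$ and $j$ in a matrix $x$ on $G$ if and only if $\beta^x_k(i)=\beta^x_k(j)$ for $0\leq k\leq n-2$.
\item If $G$ is complete, all of them give the row geometric mean ranking on $G$.
\item If $G$ is not complete, two of them give opposite strict preferences for some pair of alternatives in some matrix on $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The sequence $b=\beta^x(i)-\beta^x(j)$ is a combination of at most $n-1$ sequences $\gamma_\lambda$. By Vandermonde's determinant, it is zero if its first $n-1$ terms are zero, and then Theorem~\ref{Theo61} forces a tie. If $b\neq0$, then $\Theta_\varphi(b)\neq0$ for some positive $\varphi$, and Proposition~\ref{Prop51} applies.

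(b) Here $\beta^x(i)=m^x(i)\gamma_\lambda$ with $\lambda=-1/(n-1)$. Applying $RES$ to the zero matrix gives $c\gamma_\lambda\triangleright0$ for every $c>0$.

(c) There are distinct alternatives $i,j,k$ such that $j$ is adjacent to $i$ and $k$, but $i$ is not adjacent to $k$. The vector $\xi=\delta_i/d_i-\delta_j/d_j$ vanishes at $k$, while $P\xi$ does not. So $\xi$ has nonzero components $\xi_\lambda,\xi_\mu$ in two different eigenspaces, with $\lambda,\mu\in\Lambda$. Choose a consistent matrix $x$ with $m^x=\xi_\lambda-\xi_\mu$. Under the filter $\varphi$, the difference between the scores of $i$ and $j$ is
\[
\varphi(\lambda)\langle\xi_\lambda,\xi_\lambda\rangle-\varphi(\mu)\langle\xi_\mu,\xi_\mu\rangle .
\]
Both signs occur for positive $\varphi$.
\end{proof}

\begin{example}
A single missing comparison, denoted by $\ast$, is enough to separate the methods. Let
\[
\mathbf{A}=\begin{bmatrix}
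1&2&1&4\\
1/2&1&1/4&1\\
1&4&1&\ast\\
1/4&1&\ast&1
\end{bmatrix}.
\]
With logarithms to base $2$, we have $m^x=(1,-1,0,0)+(0,0,1,-1)$. The two terms are eigenvectors with eigenvalues $-1/3$ and $0$. Hence $\beta^x(1)=\gamma_{-1/3}$ and $\beta^x(3)=\gamma_0$. The row geometric mean ties alternatives $1$ and $3$. Logarithmic least squares prefers $3$, since $3/4<1$. The filter $\varphi(\lambda)=1-\lambda$ prefers $1$, since $4/3>1$. All three methods satisfy $REP$, $AI$ and $RES$.
\end{example}

Neither axiom can be left out of Theorem~\ref{Theo61}, even for responsive methods.

\begin{proposition}
$REP$, $AI$ and $RES$ are logically independent. Moreover, $REP$ cannot be weakened to anonymity in Theorem~\ref{Theo61}.
\end{proposition}

\begin{proof}
Each method below satisfies the two axioms named and violates the third.
\begin{enumerate}[label=\fbox{\arabic*}]
\item $REP$ and $AI$: the filter $\varphi=0$, which ties all alternatives.
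\item $REP$ and $RES$: ranking by the arithmetic mean of the known off-diagonal entries $a_{ij}$ in each row. It violates $AI$ already for complete matrices of size three \citep[Example~4.1]{Csato2018}.
\item $AI$ and $RES$: ranking by the row sums $d_im^x(i)$. On the path with $x_{12}=1$ and $x_{23}=3$, it gives $2\succ1$. In the replica with two copies of alternative $2$, both are tied with $1$.
\end{enumerate}
The last method is anonymous, which proves the second statement.
\end{proof}

\section{Discussion} \label{Sec7}

We have determined all ranking methods for connected pairwise comparison matrices that preserve group consensus and are invariant under replication. Such a method sees an alternative only through its Buchholz sequence. The remaining freedom lies in how the alternative's own results are weighed against those of nearer and more distant opponents, and this choice is made once for all designs. Complete matrices hide the choice, because there the whole sequence is determined by its first term.

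Three restrictions should be kept in mind. The decision makers must compare the same pairs. The method must be defined for every number of alternatives, since the proof passes through large replicas; the theorem of \citet{Csato2018} needs only one size. Finally, $REP$ regards as equal two alternatives with the same record in proportion, even if one of them has been compared more often. Anyone who wants to reward the amount of evidence will reject this axiom.

The last point suggests asking for invariance only under covering maps, which preserve the number of comparisons of every alternative. Scores may then depend on the degrees, as the row sum shows, and we have not classified the resulting methods. It would also be interesting to describe all responsive Buchholz methods, for which Proposition~\ref{Prop51} gives only a sufficient condition, and to find the smallest replicas that prove a given forced tie.

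\end{document}
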